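# Beyond Gap Envelopes: Which Slope Does Attention Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of tokens needed to cover an attention row depends on the log-rank slope $\gamma$ of its sorted logits. It is bounded above slope one and grows with the context below it. We determine which slope training selects. Consider a softmax head trained to retrieve one value among $n$ distractors, whose top-1 error grows locally like $n^\theta$ with $\theta<1$. For a log-concave class of score laws, every stationary logit scale away from zero has slope $1+\theta+o(1)$ and an effective distractor count asymptotic to $1+1/\theta$. A head that still makes a non-negligible fraction of errors has $\theta\to0$, so training drives it to the critical slope from both sides. Optimal heads remain critical under other smooth convex losses, or with a learned sink. For Gaussian keys, gradient flow from zero ends at a coverage budget $\exp\{(1+o(1))\sqrt{2\log n\,\log\log n}\}$, which then grows linearly beyond the training length.

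## 1 Introduction

Sparse decoding is attractive when a few cached tokens hold most of a query's attention. Yang and Li (2026) reduce this property to one feature of the row. If its sorted logits fall at least as fast as $\gamma\log j$ with $\gamma>1$, a bounded number of tokens covers any fixed share of the mass. If they fall no faster than a slope below one, the number grows polynomially. Their criterion takes the row as given. They close by asking when training moves a head across this threshold, and what happens at $\gamma=1$.

We answer both questions for a head trained on retrieval. The answer involves a quantity that can be measured without looking at the attention weights. Let $\mathrm{err}(n)$ be the probability that one of $n$ distractors outscores the correct token. Then, to leading order,

$$
\frac{d\log\mathrm{err}(n)}{d\log n}=\theta
\quad\Longrightarrow\quad
\text{trained slope}=1+\theta,\qquad
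\text{effective count}=1+\frac1\theta .
$$

Two forces produce this law. A sharper softmax lets the correct token overcome the combined weight of the distractors more often. It also makes each failure more expensive, because the head copies one wrong value where it could have averaged many.

An error probability cannot keep growing polynomially unless it is very small. Hence $\theta\to0$ for a head that has not nearly solved its task. The boundary left undecided by the coverage criterion is where such a head ends up.

**Contributions.**

1. **The slope law.** We determine the sign of the scale gradient below, above and inside the critical window. This locates every stationary scale away from zero, for a class of score laws with no parametric form (Theorem 3.3).
2. **When the budget is bounded.** The trained distractor row has a bounded budget exactly when $\theta>0$. At $\theta=0$, no top-$k$ rule at any temperature improves the leading-order risk (Corollary 3.4).
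3. **Robustness.** At $\theta=0$, optimal heads are also critical under losses such as cross-entropy through a linear readout, and under squared loss with a learned sink (Theorem 3.5).
4. **The boundary budget.** For Gaussian keys of any dimension and covariance, we analyze gradient flow from zero and compute the budget at its endpoint (Theorem 3.6).

## 2 Related Work

**Coverage and logit scaling.** Bounded logits disperse in long contexts (Veličković et al., 2025). A fixed light-tailed score law needs a linear coverage budget (Yang and Li, 2026; Mudarisov et al., 2026). Critical logit scales have been found for Gaussian scores (Giorlandino and Goldt, 2025), for simplex and spherical token models (Chen et al., 2025; Bruno et al., 2026), and up to constants for deterministic rows (Hayase and Karakida, 2026). These theorems locate a transition as the scale is varied by hand. We prove that the training loss selects the transition, and we find the position inside its window.

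**Training on retrieval.** Our task is a form of single-location regression (Marion et al., 2025). The closest result is due to Duranthon et al. (2025): softmax attains the Bayes risk when the likelihood ratio is exactly exponential in the score. This identifies the global minimizer in that well-specified case, and our law agrees with it. We allow likelihood ratios that no logit scale can match, and we treat all stationary points. Dohmatob (2025) studies diverging signal strength, and Park (2026) derives retrieval thresholds with correlated distractors. When the desired tokens are separable, the logit scale can diverge (Tarzanagh et al., 2023). In our setting, failed retrievals keep it finite.

**Condensation and Zipf laws.** We use ideas from the Random Energy Model and its critical fluctuations (Derrida, 1981; Bovier et al., 2002; Ben Arous et al., 2005). The Poisson–Dirichlet moments in Appendix B.3 are classical (Pitman and Yor, 1997). For random codes, Bayes decoding meets the freezing transition at channel capacity (Mézard and Montanari, 2009). Broad latent variation is known to produce Zipf laws without tuning (Schwab et al., 2014; Aitchison et al., 2016). Both observations are precursors of the mechanism studied here.

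## 3 From Retrieval Error to Attention Geometry: The Slope Law

**Retrieval setup.** Fix a query. The context contains $n$ distractors with i.i.d. scores $s_1,\dots,s_n$, which have a density and survival function $S$. It also contains one needle with an independent score $s_\star$, which has density $f$ and distribution function $F$. Both laws may depend on $n$. The values $V_\star,V_1,\dots,V_n$ are i.i.d., centered and independent of the scores, with $\mathbb E\|V_j\|^2=1$. For a logit scale $\gamma>0$, set

$$
A_j\propto e^{\gamma s_j}\quad(j=\star,1,\dots,n),\qquad
O=\sum_jA_jV_j,\qquad
L(\gamma)=\mathbb E\|O-V_\star\|^2 .
$$

The *distractor row* is $P_j=e^{\gamma s_j}/Z$, where $Z=\sum_{j=1}^ne^{\gamma s_j}$. It is the tail behind the needle when retrieval succeeds, and essentially the whole row when the needle is lost. Sorting it in decreasing order, define

$$
G(j)=\gamma(s_{(1)}-s_{(j)}),\qquad
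K_\eta=\min\Big\{k:\sum_{j\le k}P_{(j)}\ge1-\eta\Big\},\qquad
y(\gamma)=\mathbb E\sum_{j=1}^nP_j^2 .
$$

Here $\eta\in(0,1)$ is fixed. We call $1/y$ the *effective count*. The function $y$ increases continuously from $1/n$ to $1$.

Let $h=-(\log S)'$ and $r=f/F$. An affine change of the scores only rescales $\gamma$, so we choose *edge units*:

$$
nS(0)=1,\qquad h(0)=1 .
$$

The best distractor then lies near $0$, and $\gamma$ is the log-rank slope at the top of the row.

**Assumption 3.1 (Regular scores).** Put $\Delta=(\log\log n)^2$. As $n\to\infty$:

1. $S$ is log-concave, and $h(x)\to1$ uniformly for $|x|\le\Delta$.
2. $f$ is log-concave, $r(x)/r(0)\to1$ uniformly for $|x|\le\Delta$, and $\theta_n:=r(0)\to\theta\in[0,1)$.
3. $\mathbb P(s_\star>0)\ge a$ for a fixed $a>0$, and $s_\star$ has standard deviation at most $(\log n)^{O(1)}$.

The first condition covers Gaussian, exponential and logistic scores, and tails $e^{-x^k}$ with $k\ge1$. The third asks that the scores have some ability to retrieve.

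**Proposition 3.2 (The error exponent).** Freeze the score laws and let $\mathrm{err}(N)=1-\mathbb E(1-S(s_\star))^N$ for real $N>0$. Under Assumption 3.1,

$$
\mathrm{err}(n)\sim\Gamma(1-\theta)F(0),\qquad
\frac{d\log\mathrm{err}(N)}{d\log N}\Big|_{N=n}\sim\theta_n .
$$

If $\mathrm{err}(n)\ge(\log n)^{-O(1)}$, then $\theta=0$.

### 3.1 The error exponent determines the trained slope

**Theorem 3.3 (Slope law).** Suppose Assumption 3.1 holds, fix $\delta\in(0,1)$, and put $y^\star=\theta_n/(1+\theta_n)$. For all large $n$ and every $\gamma\ge\delta$,

$$
y(\gamma)\le(1-\delta)y^\star\ \Rightarrow\ L'(\gamma)<0,
\qquad
y(\gamma)\ge(1+\delta)y^\star\ \Rightarrow\ L'(\gamma)>0 .
$$

Gradient flow on $\gamma$, started anywhere in $[\delta,\infty)$, converges to a stationary point in that interval. Every sequence of stationary points $\gamma_n\ge\delta$ satisfies

$$
\boxed{\ \gamma_n\to1+\theta,\qquad y(\gamma_n)\sim\frac{\theta_n}{1+\theta_n}\ }
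$$

Its gaps converge jointly in distribution, $G(j)\to(1+\theta)\log(T_j/T_1)$, where $T_1<T_2<\cdots$ are the arrivals of a unit-rate Poisson process.

The theorem does not depend on how the scores are computed. If a network can rescale the head's logits freely, stationarity in all its parameters implies $L'(\gamma)=0$. The law then applies whenever the resulting scores and values fit the setup.

The value $1+\theta$ has a Bayesian reading: near the edge, the needle-to-distractor likelihood ratio is proportional to $e^{(1+\theta)x}$. This reading is not a proof. When $\theta=0$, most needles lie far from the edge, and so do the distractors that carry the mass. In that case the count law is the finer statement, because it fixes the position inside the window $\gamma=1+o(1)$.

**Corollary 3.4 (Budget and truncation).** At the stationary points of Theorem 3.3:

1. If $\theta>0$, then $K_\eta=O_{\mathbb P}(1)$.
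2. If $\theta=0$, then $\mathbb P(K_\eta\le k)\le(1+o(1))k\theta_n/(1-\eta)^2$ for every $k$. In particular, $K_\eta\to\infty$ in probability.
3. If $\theta=0$, then $L(\gamma_n)\sim\mathrm{err}(n)$. Every rule that maps the scores to a probability vector and never gives a lower score a larger weight has risk at least $(1-o(1))\mathrm{err}(n)$.

The last class includes renormalized top-$k$ attention at every temperature. Yang and Li (2026) show that truncation helps when the needle is visible in rank but drowned in mass. At the training length, a stationary scale removes that advantage to leading order.

### 3.2 Criticality survives other losses and a learned sink

Call a fixed loss $\lambda(o,v)$ *regular* for a fixed bounded value law if two conditions hold. It is $C^2$ in $o$ on the convex hull of the values, with Hessian bounded above and below by positive constants. Also, $\rho(w)=\mathbb E\lambda(wV_\star,V_\star)$ is nonincreasing on $[0,1]$. One example is cross-entropy with logits proportional to $O$, where the values are centered one-hot codes of uniform symbols.

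**Theorem 3.5 (Robust criticality).** Suppose Assumption 3.1 holds with $\theta=0$.

1. For a regular loss, every sequence of minimizers of $\mathbb E\lambda(O,V_\star)$ over $\gamma>0$ satisfies $\gamma_n\to1$ and $y(\gamma_n)\asymp\theta_n$.
2. For squared loss, add a sink with value zero and trainable score $s_0\in[-\infty,\infty)$. Every sequence of pairs $(\gamma_n,s_0)$ with risk at most $(1+o(\theta_n))$ times the infimum satisfies $\gamma_n\to1$.

A sink lets the head abstain without spreading its mass. One might therefore expect it to permit a steep profile. The second part shows that the optimum stays at slope one.

### 3.3 Training from zero ends inside the critical window

**Gaussian-key setup.** Put $b=\sqrt{2\log n}$. Distractor keys are i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with arbitrary $d$ and $\Sigma\succ0$. The needle key is $b\,m\,u+\mathcal N(0,\Sigma)$, where $u^\top\Sigma^{-1}u=1$. The independent signal strength $m\ge0$ has a fixed log-concave density with $0<\mathbb P(m<1)<1$. Thus some examples are solvable and some are not. The logits are $\langle w,k_j\rangle$, and $w\in\mathbb R^d$ is trained by gradient flow on the squared risk.

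**Theorem 3.6 (The boundary budget).** For all large $n$, the flow started at $w=0$ is bounded. Every limit point has the form $w=\beta_n\Sigma^{-1}u$, with

$$
\beta_n=\sqrt{2\log n}-(1+o(1))\sqrt{\log\log n},
\qquad 1/y\asymp\log n .
$$

Freeze this head and evaluate it with any number $N=N(n)\ge n$ of distractors. Then

$$
K_\eta=\frac Nn\,\exp\Big\{(1+o_{\mathbb P}(1))\sqrt{2\log n\,\log\log n}\Big\}.
$$

At $N=n$, the needle's weight tends to $1$ on $\{m>1\}$ and to $0$ on $\{m<1\}$.

At the training length, the budget exceeds every power of $\log n$ and is smaller than every power of $n$. It fits neither branch of the gap-envelope criterion.

**Connection to measured heads.** Hayase and Karakida (2026) train one inverse temperature per context length in a GPT-style model. Their fitted exponents of $\log n$ are $0.40$ and $0.50$, and Theorem 3.6 gives $1/2$. Yang and Li (2026) report small counts together with budgets that do not transfer across lengths. They also find no resolved gain from top-$k$ on a frozen dense model. These observations are consistent with our results, but they do not test the slope law.

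## 4 Discussion

### 4.1 What the slope law changes

In this model, the count and the slope of a trained row are both set by the task. A bounded distractor budget requires an error rate smaller than every power of $1/\log n$. A head that fails more often spreads its distractor mass, because doing so lowers the cost of failure. The law is testable: one can estimate $\theta$ by varying the number of distractors and compare it with $y$.

### 4.2 Open problems

The results concern one head, population risk, independent distractors and $\theta<1$. They are asymptotic, with slowly decaying corrections, and we report no experiments. The two extensions in Theorem 3.5 concern minimizers and are not claimed in combination. Correlated distractors, one scale shared by unlike queries, and interacting heads remain open.

## 5 Conclusion

Training a retrieval head sets its log-rank slope to one plus the growth exponent of its error. A head that still makes mistakes is therefore held at the boundary between bounded and growing coverage. For Gaussian keys, its budget is subpolynomial at the training length and linear beyond it.

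## References

- Aitchison, Corradi and Latham (2016). Zipf's law arises naturally when there are underlying, unobserved variables. *PLoS Comput. Biol.*
- Ben Arous, Bogachev and Molchanov (2005). Limit theorems for sums of random exponentials. *Probab. Theory Relat. Fields.*
- Bobkov (1996). Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.*
- Bovier, Kurkova and Löwe (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.*
- Bruno, Chen, Lin, Polyanskiy and Rigollet (2026). Scaling limits of long-context transformers. arXiv:2605.08505.
- Chen, Lin, Polyanskiy and Rigollet (2025). Critical attention scaling in long-context transformers. arXiv:2510.05554.
- Derrida (1981). Random-energy model. *Phys. Rev. B.*
- Dohmatob (2025). Understanding softmax attention layers: exact mean-field analysis on a toy problem. *NeurIPS.*
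- Duranthon, Marion, Boyer, Loureiro and Zdeborová (2025). Statistical advantage of softmax attention. arXiv:2509.21936.
- Giorlandino and Goldt (2025). Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333.
- Hayase and Karakida (2026). A unified framework for critical scaling of inverse temperature in self-attention. arXiv:2605.12697.
- Marion, Berthier, Biau and Boyer (2025). Attention layers provably solve single-location regression. *ICLR.*
- Maurer (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*
- Mézard and Montanari (2009). *Information, Physics, and Computation.* Oxford.
- Mudarisov, Burtsev and State (2026). Retrieval capacity of self-attention under competition. arXiv:2609.37879.
- Park (2026). Beyond multiplicity correction: sharp retrieval thresholds for attention with correlated distractors. arXiv:2610.34682.
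- Pitman and Yor (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*
- Schwab, Nemenman and Mehta (2014). Zipf's law and criticality in multivariate data without fine-tuning. *Phys. Rev. Lett.*
- Tarzanagh, Li, Zhang and Oymak (2023). Max-margin token selection in attention mechanism. *NeurIPS.*
- Veličković, Perivolaropoulos, Barbero and Pascanu (2025). Softmax is not enough (for sharp size generalisation). arXiv:2410.01104.
- Yang and Li (2026). Beyond sparse weights: when is attention compressible? arXiv:2608.21541.

# Appendix

## A Appendix Roadmap

- Appendix B derives an exact formula for the scale gradient, evaluates it in three regimes, and proves Proposition 3.2, Theorem 3.3 and Corollary 3.4.
- Appendix C proves Theorem 3.5.
- Appendix D proves Theorem 3.6.

Constants $c,C>0$ may change between lines and do not depend on $n$. We write $x_\pm=\max(\pm x,0)$.

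## B Proofs for the Slope Law

### B.1 Elementary bounds and the scale gradient

Log-concavity of $S$ gives

$$
S(x)\le S(x_0)e^{-h(x_0)(x-x_0)},\qquad\text{in particular}\quad nS(x)\le e^{-x}. \tag{1}
$$

Uniformly for $x,x'\in[-\Delta,\Delta]$, Assumption 3.1 gives

$$
\log\frac{S(x)}{S(x')}=-(1+o(1))(x-x'),\qquad
\log\frac{F(x)}{F(x')}=(1+o(1))\theta_n(x-x'). \tag{2}
$$

Since $f$ is log-concave, $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing. Hence $f\le\theta_nF$ on $[0,\infty)$ and $f\le f(0)/a$ on $(-\infty,0]$. It follows that, for $x_0\ge0$ and all $x$,

$$
\begin{gathered}
F(x_0+x)\le F(x_0)e^{\theta_nx_+},\qquad
f(x_0+x)\le a^{-1}\theta_nF(x_0)e^{\theta_nx_+},\\
|F(x_0+x)-F(x_0)|\le a^{-1}\theta_nF(x_0)\,|x|\,e^{\theta_nx_+}.
\end{gathered}\tag{3}
$$

Let $Q$ be the distribution function of a log-concave density with standard deviation $\varsigma$. Then $Q'\circ Q^{-1}$ is concave on $(0,1)$ (Bobkov, 1996). Every density with this standard deviation has supremum at least $1/(\sqrt{12}\,\varsigma)$. Therefore

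$$
Q'\ge\frac{\min(Q,1-Q)}{\sqrt{12}\,\varsigma}. \tag{4}
$$

Taking $Q=F$ gives $\theta_n\ge(\log n)^{-O(1)}$. Thus $e^{-c\Delta}=o(\theta_n)$ for every fixed $c>0$.

For $0\le x\le\Delta$, (2) gives $\mathbb P(s_{(1)}<-x)\le\exp(-e^{x/2})$. Consequently

$$
W:=\min\{e^{2(s_{(1)})_-},\log n\}
$$

has bounded moments of every order.

Now define

$$
\tau=\frac{\log Z}{\gamma},\quad Y=\sum_jP_j^2,\quad H=-\sum_jP_j\log P_j,\quad D=2\sum_jP_j^2(\log P_j+H).
$$

We have $e^{-H}\le Y$ by Jensen's inequality, and $H\le\log n$. Also $0\le D\le2YH$, where the lower bound holds because $D/2$ is the covariance of $P_j$ and $\log P_j$ under $P$.

Let $\sigma(x)=1/(1+e^{-x})$ and $U=\gamma(\tau-s_\star)$, so that $1-A_\star=\sigma(U)$. Let $M$ be an independent variable with distribution function $\sigma^2$. Its density is log-concave, and a beta integral gives

$$
\mathbb EM=1,\qquad \mathbb Ee^{-pM}=\Gamma(2-p)\Gamma(1+p)\quad(-1<p<2).
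$$

The values are uncorrelated, so

$$
L=\mathbb E[\sigma(U)^2(1+Y)]=\mathbb E[(1+Y)F(\tau-M/\gamma)]. \tag{5}
$$

Direct differentiation gives $\gamma\,\partial_\gamma Y=D$, $\gamma\,\partial_\gamma\tau=-H/\gamma$ and $\gamma\,\partial_\gamma U=U-H$. Writing $\sigma$ for $\sigma(U)$, we obtain

$$
\gamma L'=\mathbb E[\sigma^2D]-2\,\mathbb E[(1+Y)\sigma^2(1-\sigma)(H-U)], \tag{6}
$$

$$
\gamma L'=\mathbb E[D\,F(\tau-M/\gamma)]-\gamma^{-1}\mathbb E[(1+Y)(H-M)f(\tau-M/\gamma)]. \tag{7}
$$

### B.2 The normalizer and the three regimes

Put $X_j=e^{\gamma s_j}$. Let $z>0$ solve $n\mathbb E\min(X_1,z)=z$, and set

$$
t=\frac{\log z}{\gamma},\qquad \xi_j=\min(X_j/z,1),\qquad v=n\mathbb E\xi_1^2 .
$$

Then $\sum_j\xi_j$ has mean $1$ and variance at most $v$.

**Lemma B.1.** Suppose $\gamma=\gamma_n\to\gamma_\infty\le1$. Then:

1. $z\to\infty$ and $z\le2n$. If $\gamma_\infty<1$, then $\log z\ge c\Delta$.
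2. $v\le C\log z/z$, $\ \mathbb P(Z<z/2)\le4v$, $\ y\le8v$, and $Z/z\to1$ in probability.
3. If $\gamma\ge\delta$, then $\mathbb Ee^{p(\tau-t)_+}=O(1)$ for each $p<1$.

*Proof.* We have $n\mathbb E\min(X_1,1)=\gamma\int_{-\infty}^0e^{\gamma x}nS(x)\,dx$. If $\gamma_\infty=1$, this diverges by Fatou's lemma. If $\gamma_\infty<1$, it is at least $e^{-\gamma\Delta}nS(-\Delta)\ge e^{c\Delta}$. In both cases $z>1$, so $z\ge n\mathbb E\min(X_1,1)$.

Next, $(\gamma-1)t\le1$. This is clear for $\gamma\le1$. For $\gamma>1$, (1) gives $z\le\gamma e^{(\gamma-1)t}/(\gamma-1)$, that is, $e^t\le1+1/(\gamma-1)$. Hence

$$
n\mathbb E[\min(X_1,z);s_1>0]=1+\gamma\int_0^te^{\gamma x}nS(x)\,dx\le1+e\log z .
$$

This gives $z\le n+1+e\log z$, so $z\le2n$. Since $\xi_1\le1/z$ on $\{s_1\le0\}$, it also gives $v\le(2+e\log z)/z$.

We have $Z/z\ge\sum_j\xi_j$, with equality outside an event of probability at most $v$. Chebyshev's inequality proves both claims about $Z$. On $\{Z\ge z/2\}$ we have $P_j\le2\xi_j$, so $y\le8v$.

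Finally,

$$
e^{(\tau-t)_+}\le\max\Big(1,\sum_j\xi_j\Big)^{1/\gamma}e^{(s_{(1)}-t)_+}.
$$

Here $\mathbb Ee^{\sum_j\xi_j}\le e^{e-1}$ and $\mathbb P(s_{(1)}>t+x)\le e^{-x}$. Hölder's inequality proves part 3. ∎

Every sequence of scales therefore has a subsequence in one of three regimes:

- **Condensed:** $\gamma_\infty\in(1,\infty]$.
- **Boundary:** $\gamma_\infty=1$ and $t\le\Delta/2$.
- **Dispersed:** $\gamma_\infty\le1$ and $\log z\ge c\Delta$.

### B.3 The condensed regime

**Lemma B.2.** In the condensed regime, $y\to1-1/\gamma_\infty$. If $\gamma_\infty\ne1+\theta$, then $L'(\gamma_n)$ eventually has the sign of $\gamma_\infty-1-\theta$.

*Proof.* **Step 1 (Poisson limit).** Couple the order statistics by $S(s_{(j)})=T_j/T_{n+1}$. By (1) and (2), almost surely $s_{(j)}\to-\log T_j$ for each $j$, and $e^{s_{(j)}}\le T_{n+1}/(nT_j)$ for all $j\le n$.

Put $\alpha=1/\gamma_\infty$. If $\alpha>0$, dominated convergence in $j$ shows that the sorted weights converge in $\ell^1$. Likewise $(\tau,Y,H,D)$ converges to its counterpart for the weights $T_j^{-1/\alpha}$. If $\alpha=0$, then $(\tau,Y,H)\to(-\log T_1,1,0)$.

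**Step 2 (uniform integrability).** Fix $\gamma_0\in(1,\gamma_\infty)$ and $p\in(\theta,1)$. By subadditivity of $x\mapsto x^{p/\gamma_0}$,

$$
e^{p\tau(\gamma_0)}\le1+\sum_{s_j\le0}e^{\gamma_0s_j}+\sum_{s_j>0}e^{ps_j}.
$$

The right side has bounded expectation by (1).

As a function of $1/\gamma$, the quantity $\tau$ is convex and increasing, with derivative $H$. Thus $s_{(1)}\le\tau\le\tau(\gamma_0)$ and $H\le C(\tau(\gamma_0)-s_{(1)})$. Together with $H\le\log n$, this gives $H\le C(\tau(\gamma_0)_++W)$.

By (3) and Hölder's inequality, the integrands in (5) and (7) are uniformly integrable once $F$ is divided by $F(0)$ and $f$ by $f(0)$. Both normalized functions converge locally uniformly to $e^{\theta x}$.

If $\alpha=0$, drop the nonnegative first term of (7). This gives

$$
\gamma^2L'/f(0)\ge2\,\mathbb EM\cdot\mathbb ET_1^{-\theta}+o(1)>0 .
$$

For finite limits, $L/F(0)$ and $L'/F(0)$ converge along every convergent sequence of scales. They therefore converge locally uniformly on $(1,\infty)$, to a function $\mathcal L$ and its derivative.

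**Step 3 (the limiting risk).** The points $X_j=T_j^{-1/\alpha}$ form a Poisson process with intensity $\alpha x^{-1-\alpha}dx$. For $k=1,2$, the Mecke formula gives

$$
\mathbb E\sum_jX_j^ke^{-uZ}=\alpha\Gamma(k-\alpha)u^{\alpha-k}e^{-\Gamma(1-\alpha)u^\alpha}.
$$

Now put $p=\theta\alpha$ and integrate against $u^{k-p-1}du/\Gamma(k-p)$. We obtain

$$
\mathbb EZ^p=\frac{\Gamma(1-\alpha)^\theta\Gamma(1-\theta)}{\Gamma(1-p)},\qquad
\mathbb E[YZ^p]=\frac{(1-\alpha)\Gamma(1-\alpha)^\theta\Gamma(1-\theta)}{\Gamma(2-p)} .
$$

Setting $\theta=0$ in the second formula shows that $\mathbb EY=1-\alpha$. In general,

$$
\mathcal L=\mathbb E[(1+Y)Z^p]\,\mathbb Ee^{-pM}
=\Gamma(1-\theta)\,\Gamma(1-\alpha)^\theta\,\Gamma(1+\theta\alpha)\,(2-\alpha-\theta\alpha).
$$

**Step 4 (sign).** For $\theta=0$, $\mathcal L=2-1/\gamma$ has positive derivative. For $\theta>0$, put $x=1-\alpha$. The digamma series gives

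$$
\begin{aligned}
\frac1{1+\theta}\frac{d\log\mathcal L}{d\alpha}
&=\sum_{k\ge0}\frac{p}{(k+x)(k+1+p)}-\frac1{1+x-p}\\
&=(p-x)\left[\sum_{k\ge0}\frac{p}{(k+x)(k+p)(k+1+p)}-\frac1{1+x-p}\right].
\end{aligned}
$$

The second line subtracts $1=\sum_{k\ge0}p/((k+p)(k+1+p))$ from both terms.

The $k=0$ term in the bracket is $1/(x(1+p))$. It exceeds $1/(1+x-p)$ exactly when $p(1+x)<1$, which holds because $p<1-x$. So $d\mathcal L/d\alpha$ has the sign of $p-x=(1+\theta)\alpha-1$. Since $\alpha=1/\gamma$, the lemma follows. ∎

### B.4 The boundary regime

**Lemma B.3.** In the boundary regime, put $\varepsilon=nS(t)$ and $\bar H=n\mathbb E[\xi_1\log(1/\xi_1)]$. Then $y\sim\varepsilon\to0$, $\bar H\to\infty$, and

$$
\gamma L'=F(t)\,\bar H\,\Big[(1+o(1))\,y-\big(\mathbb Ee^{-\theta M}+o(1)\big)\theta_n\Big]. \tag{8}
$$

*Proof.* **Step 1 (tokens near level $t$).** By (2), $\varepsilon=z^{-1+o(1)}\to0$. Let $\nu_n$ be $n/\varepsilon$ times the law of $\gamma(s_1-t)$. Then $\nu_n[u,\infty)\to e^{-u}$ by (2). By (1), $\nu_n[u,\infty)\le e^{-uh(t)/\gamma}$ for all $u$, and $h(t)/\gamma\to1$.

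Suppose continuous functions $q_n$ converge locally uniformly to $q$ and satisfy $|q_n(u)|\le C\min(e^{3u/2},1)$. Summing over unit intervals controls both tails, so

$$
n\mathbb E\,q_n(\gamma(s_1-t))=\varepsilon\Big(\int q(u)e^{-u}du+o(1)\Big). \tag{9}
$$

In particular $v\sim2\varepsilon$. For fixed $c\in(0,1)$ we have $n\mathbb E[\xi_1;\xi_1>c]\le v/c\to0$. Hence $\bar H\ge(1-o(1))\log(1/c)$, and $\bar H\to\infty$.

**Step 2 (entropy concentrates).** Let $R=\sum_j\xi_j\log(1/\xi_j)$. Its terms are independent and lie in $[0,1]$. Thus $R/\bar H\to1$ in probability, with all moments bounded. When no $X_j$ exceeds $z$,

$$
H=\log\sum_j\xi_j+R\Big/\sum_j\xi_j .
$$

It follows that $H/\bar H\to1$ in probability.

Let $\mathcal B=\{Z-X_{(1)}<z/2\}$. On $\mathcal B$ we have $\sum_j\min(\xi_j,0.1)<0.6$, whereas this sum has mean at least $1-10v$. A sum of independent nonnegative variables $\zeta_j$ falls $u$ below its mean with probability at most $\exp(-u^2/(2\sum_j\mathbb E\zeta_j^2))$ (Maurer, 2003). Therefore

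$$
\mathbb P(\mathcal B)\le e^{-c/\varepsilon}. \tag{10}
$$

For every row, $H\le(\log(Z/z))_++(z/Z)R$. On $\{Z\ge z/2\}$, this bound has $L^p$ norm $O(\bar H)$ for every $p$, by Lemma B.1. On $\{Z<z/2\}\subset\mathcal B$, combining it with $H\le\log n$ gives $H\le zW(1+R)$. The factor $z$ is absorbed by (10). Hence $\|H\|_p=O(\bar H)$ for every $p$.

**Step 3 (one large distractor).** Use primes for the row with token 1 removed, and let $u=\log(X_1/Z')$. Then $P_1=\sigma(u)$ and $\log P_1+H=(1-\sigma(u))(u+H')$. Thus

$$
y=n\mathbb E\,\sigma(u)^2,\qquad
\mathbb ED=2n\mathbb E[\sigma(u)^2(1-\sigma(u))(u+H')].
$$

Each event $\{Z-X_j<z/2\}$ is contained in $\mathcal B$. By symmetry, $\{Z'<z/2\}$ contributes at most $\mathbb P(\mathcal B)=o(\varepsilon)$ to $y$. Its contribution to $\mathbb ED$ is at most $2\mathbb E[1+H;\mathcal B]=o(\varepsilon\bar H)$ in absolute value.

On $\{Z'\ge z/2\}$, condition on tokens $2,\dots,n$ and apply (9) with the shift $\log(Z'/z)$. The shift is at least $-\log2$, so the domination is uniform, and it tends to zero in probability. As in Step 2, $H'/\bar H\to1$ in probability, with bounded moments on this event. Finally,

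$$
\int\sigma(u)^2e^{-u}du=1,\qquad \int\sigma(u)^2(1-\sigma(u))e^{-u}du=\tfrac12 .
$$

We conclude that $y\sim\varepsilon$ and $\mathbb ED\sim\varepsilon\bar H$.

**Step 4 (assembly).** Put $x=\tau-t-M/\gamma$, which tends to $-M$ in probability. Since $\theta<1$, Lemma B.1 bounds $e^{\theta_nx_+}$ in $L^p$ for some $p>1$. Off $\mathcal B$, all moments of $|x|$ are bounded.

For the first term of (7), use (3) off $\mathcal B$, together with $D\le2YH$ and $Y\to0$ in probability. On $\mathcal B$, use (10) and Hölder's inequality. This gives

$$
\mathbb E[DF(t+x)]=F(t)\big(\mathbb ED+o((\varepsilon+\theta_n)\bar H)\big).
$$

For the second term, $f(t+x)/(\theta_nF(t))\to e^{-\theta M}$ in probability, and (3) supplies uniform integrability. That term is therefore $\theta_nF(t)\bar H(\mathbb Ee^{-\theta M}+o(1))$. This proves (8). ∎

### B.5 The dispersed regime

**Lemma B.4.** In the dispersed regime with $\gamma\ge\delta$, we have $y=o(\theta_n)$, and eventually $L'<0$.

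*Proof.* Lemma B.1 gives $y\le C\log n/z\le e^{-c\Delta}=o(\theta_n)$. Since $1-\sigma(U)\le e^{-U}$,

$$
(1-\sigma)(H-U)\ge(1-\sigma)-e^{-U}(U-H+1)_+\ge(1-\sigma)-e^{-H}\ge(1-\sigma)-Y .
$$

Let $\Psi(x)=\mathbb E\sigma(\gamma(x-s_\star))^2$, the distribution function of $s_\star+M/\gamma$. Equation (6) yields

$$
\gamma L'\le(2\log n+4)\,\mathbb E[Y\Psi(\tau)]-\gamma^{-1}\mathbb E\Psi'(\tau). \tag{11}
$$

The density $\Psi'$ is log-concave, being a convolution of log-concave densities. Its standard deviation is at most $(\log n)^{O(1)}$. Both $\log\Psi$ and $\log(1-\Psi)$ are $2\gamma$-Lipschitz, and $\gamma(\tau-t)\to0$ in probability. By (4),

$$
\mathbb E\Psi'(\tau)\ge(\log n)^{-O(1)}\min\{\Psi(t),1-\Psi(t)\}.
$$

It suffices to bound $\mathbb E[Y\Psi(\tau)]$ by $e^{-c\Delta}$ times each entry of this minimum.

*Comparison with $\Psi(t)$.* Split $\Psi'(t)=\mathbb Ef(t-M/\gamma)$ according to the sign of $t-M/\gamma$. The nonnegative part is at most $\theta_n\Psi(t)$. The other part is

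$$
2\gamma\,\mathbb E[\sigma^2(1-\sigma);s_\star<0]\le2\gamma e^{-\gamma t}\Psi(t),
$$

where $\sigma$ is evaluated at $\gamma(t-s_\star)$. Thus $(\log\Psi)'(t)\le\theta'$ for some fixed $\theta'<1$. Log-concavity gives $\Psi(\tau)\le\Psi(t)e^{\theta'(\tau-t)_+}$. Lemma B.1 and Hölder's inequality now give

$$
\mathbb E[Y\Psi(\tau)]\le Cy^{c}\,\Psi(t)\le e^{-c'\Delta}\Psi(t).
$$

*Comparison with $1-\Psi(t)$.* By (2) and $F(\Delta)\le1$, we have $F(\Delta/2)\le F(0)^{1/3}\le(1-a)^{1/3}$. So the needle exceeds $\Delta/2$ with probability bounded below, and

$$
1-\Psi(t)\ge c\min\{1,e^{\delta\Delta/2}/z\}.
$$

On the other hand, $\mathbb E[Y\Psi(\tau)]\le y\le C\log n/z$ and $z\ge e^{c\Delta}$. This proves the second comparison, so the right side of (11) is negative. ∎

### B.6 Proofs of the main statements

*Proof of Theorem 3.3.* Suppose one of the two implications fails for infinitely many $n$. Pass to a subsequence in a single regime.

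In the condensed regime, Lemma B.2 gives a contradiction, because $\gamma_\infty-1-\theta$ has the sign of $(1-1/\gamma_\infty)-\theta/(1+\theta)$. In the dispersed regime, Lemma B.4 gives one. In the boundary regime, use (8). If $\theta>0$, then $y=o(y^\star)$ and $L'<0$. If $\theta=0$, then $y^\star\sim\theta_n$ and $\mathbb Ee^{-\theta M}=1$, so both implications hold.

The implications hold for arbitrarily small $\delta$. Every stationary sequence bounded away from zero therefore has $y\sim y^\star$. This excludes the dispersed regime. In the other two, $y\to1-1/\gamma_\infty$, which forces $\gamma_\infty=1+\theta$. The gap limit follows from $s_{(j)}\to-\log T_j$.

Finally, $L'(\delta)<0$ by Lemma B.4, and $L'>0$ for all large $\gamma$. The one-dimensional flow is thus monotone and bounded, and it converges to a zero of $L'$. ∎

*Proof of Proposition 3.2.* By (1)–(3),

$$
\mathrm{err}(n)=\mathbb EF(s_{(1)})\sim F(0)\,\mathbb ET_1^{-\theta}=F(0)\Gamma(1-\theta).
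$$

Put $u(x)=-n\log(1-S(x))$, so that $n\,\mathrm{err}'(n)=\int f(x)u(x)e^{-u(x)}dx$. Pointwise, $u(x)\to e^{-x}$. Also $u\le2e^{-x}$ for $x\ge0$, and $u\ge e^{\min(|x|,\Delta)/2}$ for $x\le0$.

The range $x<-\Delta$ contributes at most $F(0)e^{-\Delta}=o(f(0))$. On the rest, (3) permits dominated convergence. Hence $n\,\mathrm{err}'(n)\sim f(0)\Gamma(1-\theta)$, which proves the second asymptotic.

If $\theta>0$, then (2) gives $F(0)\le e^{-(\theta+o(1))\Delta}$. This is smaller than every power of $1/\log n$. ∎

*Proof of Corollary 3.4.* Part 1 follows from the $\ell^1$ convergence in Lemma B.2. For part 2, Cauchy–Schwarz gives $K_\eta Y\ge(1-\eta)^2$, and Markov's inequality applies.

For part 3, the stationary sequence is in the boundary regime, with $t\sim\log(1/\theta_n)$. By (5) and (2), $L\sim F(t)\sim F(0)\sim\mathrm{err}(n)$.

If $k$ distractors outscore the needle, a monotone rule gives it weight at most $1/k$. For fixed $x$, this event has probability at least

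$$
F(-x)\,\mathbb P(s_{(k)}>-x)\sim F(0)\,\mathbb P(T_k<e^x).
$$

The conditional risk on this event is at least $(1-1/k)^2$. Let $x\to\infty$ and then $k\to\infty$. ∎

## C Proof of Robust Criticality

Throughout, $\theta=0$. Define $x_n$ by $nS(x_n)=\theta_n$. Then $x_n\sim\log(1/\theta_n)=O(\log\log n)$ and $F(x_n)\sim F(0)$.

### C.1 Regular losses

The function $\rho$ is strictly convex and nonincreasing. After an affine change of the loss, $\rho(0)=1$, $\rho(1)=0$, and $1-Cw\le\rho(w)\le1-w$. Hence $u\mapsto\rho(\sigma(-u))$ is the distribution function of a variable $M_\rho$ with exponential tails.

Expand the loss around $A_\star V_\star$. The linear term has mean zero, so the risk satisfies

$$
L_\lambda=\mathbb EF(\tau-M_\rho/\gamma)+\Theta\big(\mathbb E[YF(\tau-M/\gamma)]\big),
$$

where the $\Theta$ term is positive. Put $J_n=\theta_n^{-1}\log(L_\lambda/F(x_n))$.

**Condensed regime.** Fatou's lemma gives $\liminf L_\lambda/F(0)>1$. Hence $J_n\to\infty$.

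**Dispersed regime.** Here we allow $\gamma\to0$. Suppose $\log z\ge c\Delta$, with $c\le1$. If $Z\ge z/2$ and $s_\star\le c\Delta/4$, then $A_\star\le2e^{-c\Delta/2}$. By Lemma B.1,

$$
L_\lambda\ge(1-e^{-c'\Delta})F(c\Delta/4). \tag{12}
$$

By (2), $J_n\to\infty$.

**Boundary regime.** Equations (3) and (10) give

$$
\mathbb EF(\tau-M_\rho/\gamma)=F(t)\big(1+O(\theta_n)+o(\varepsilon)\big),\qquad
\mathbb E[YF(\tau-M/\gamma)]=F(t)\big(\varepsilon+o(\varepsilon+\theta_n)\big).
$$

Using (2) to compare $F(t)$ with $F(x_n)$, we get

$$
J_n=(1+o(1))\log(\theta_n/\varepsilon)+\Theta(\varepsilon/\theta_n)+O(1).
$$

This is bounded above exactly when $\varepsilon\asymp\theta_n$.

The scale with $y=\theta_n$ lies in the boundary regime and has $J_n=O(1)$. Every sequence of minimizers must therefore lie in that regime, with $y\sim\varepsilon\asymp\theta_n$. ∎

### C.2 A learned sink

Include the sink in $\tau$, and let $Y=\sum_{j\ge1}e^{2\gamma(s_j-\tau)}$. Identity (5) still holds. Put $J_n=\theta_n^{-1}\log(L/F(x_n))$.

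A sink only lowers $A_\star$. Thus (12) gives $J_n\to\infty$ whenever $\gamma_\infty<1$.

Now let $\gamma_n\to1/\alpha\in(1,\infty]$ and $\zeta_n=s_0-x_n\to\zeta\in[-\infty,\infty]$. We claim that

$$
J_n\to J(\alpha,\zeta):=\zeta-\alpha+e^{-\zeta}\,\mathbb Ee^{-\alpha M},\qquad J(\alpha,\pm\infty):=+\infty. \tag{13}
$$

By Step 2 of Lemma B.2, the value of $\tau$ without the sink is tight and has a bounded positive exponential moment. So if $s_0\to\infty$, then $\tau-s_0\to0$ and $Y\to0$ in probability. Moreover $\tau-s_0\ge0$ has a bounded exponential moment. Writing $\tau'$ for the value with token 1 removed, we also have

$$
\mathbb EY=n\mathbb E\,\sigma(\gamma(s_1-\tau'))^2=n\mathbb E\,S(\tau'+M/\gamma). \tag{14}
$$

**Finite $\zeta$.** By (2) and (3),

$$
\mathbb EF(\tau-M/\gamma)=F(x_n)\big(1+\theta_n(\zeta-\alpha+o(1))\big),\qquad
\mathbb E[YF(\tau-M/\gamma)]=F(x_n)\big(\mathbb EY+o(\theta_n)\big).
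$$

In (14), the bound $\tau'\ge s_0$ and (1) permit dominated convergence. This gives $\mathbb EY/\theta_n\to e^{-\zeta}\mathbb Ee^{-\alpha M}$, which proves (13).

**The case $\zeta=+\infty$.** For each fixed $\zeta'$, eventually $L\ge\mathbb EF(x_n+\zeta'-M/\gamma)$. Hence $\liminf J_n\ge\zeta'-\alpha$.

**The case $\zeta=-\infty$.** Pass to a subsequence on which $s_0$ is bounded above or tends to $\infty$.

If $s_0$ is bounded above, then $Y$ is bounded below with probability bounded below. Fatou's lemma gives $\liminf L/F(0)>1$, so $J_n\to\infty$.

If $s_0\to\infty$, then (14) and (2) give $\mathbb EY\ge c\,nS(s_0)\ge c\,\theta_ne^{|\zeta_n|/2}$. Since $\tau\ge s_0$, (3) gives

$$
L\ge(1+\mathbb EY)\,F(x_n)\big(1-C\theta_n(1+|\zeta_n|)\big).
$$

Here $\theta_n|\zeta_n|\le\theta_nx_n\to0$, so again $J_n\to\infty$. This completes the proof of (13).

Minimizing over $\zeta$ gives $1-\alpha+\log\mathbb Ee^{-\alpha M}$. This is strictly convex in $\alpha$. Since $\mathbb Ee^{-\alpha M}=\Gamma(2-\alpha)\Gamma(1+\alpha)$, its derivative vanishes at $\alpha=1$. It is therefore strictly decreasing on $[0,1]$.

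A sequence with limit $\alpha<1$ is thus beaten, by a relative margin of order $\theta_n$, by any fixed $\alpha'\in(\alpha,1)$ with its best sink. Only $\gamma_\infty=1$ remains. ∎

## D Proof of the Boundary Budget

**Step 1 (the flow aligns).** The risk is smooth in $w$. It depends on $w$ only through $\beta=\|\Sigma^{1/2}w\|$ and $\mu=\langle w,u\rangle$. Raising the needle's logit lowers (5), and $m\ge0$, so $\partial_\mu L<0$. For $w\ne0$,

$$
\nabla L=\partial_\beta L\cdot\frac{\Sigma w}{\beta}+\partial_\mu L\cdot u .
$$

Every nonzero stationary point is therefore parallel to $\Sigma^{-1}u$.

At $w=0$, the gradient is a nonzero multiple of $u$. The risk thus falls strictly below $L(0)=n/(n+1)$. When $\mu=0$, exchangeability gives $L\ge n/(n+1)$, and the same holds for $\mu<0$ by monotonicity. Every limit point consequently has $\mu>0$.

To see that the flow is bounded, fix $n$ and divide the logits by $\beta$. The distractor scores become standard Gaussians $g_j$. The needle's score has a positive density $f_\varrho$, indexed by $\varrho=\mu/\beta\in[-1,1]$. This density is uniformly bounded, uniformly Lipschitz and continuous in $\varrho$. By (7), as $\beta\to\infty$,

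$$
\beta\langle w,\nabla L\rangle\ge-\mathbb E[(1+Y)(H-M)f_\varrho(\tau-M/\beta)]\longrightarrow2\,\mathbb Ef_\varrho(g_{(1)})>0,
$$

uniformly in $\varrho$. So $\|w\|$ decreases whenever it is large. Limit points of a bounded gradient flow are stationary, and hence lie on the ray $w=\beta\Sigma^{-1}u$ with $\beta>0$.

**Step 2 (no stationary point at small scale).** On this ray the needle's score is $s=bm+g_\star$. Let $\bar g=\sum_jP_jg_j$ and $\tilde g=n^{-1}\sum_jg_j$. Then $H-U=\beta(s-\bar g)$ and $D=2\beta\sum_jP_j^2(g_j-\bar g)$. By (6),

$$
\frac12\frac{dL}{d\beta}\le\mathbb E\sum_jP_j^2(g_j-\bar g)_++2\,\mathbb E[A_\star(\bar g-s)_+]-\mathbb E[A_\star(1-A_\star)^2(s-\bar g)_+].
$$

We have $\bar g\ge\tilde g$, and Jensen's inequality gives $P_j\le e^{\beta(g_j-\tilde g)}/n$. Gaussian moments then give $\|Y\|_2\le Ce^{C\beta^2}/n$ and $\|\bar g\|_2\le Ce^{C\beta^2}$. On $\{s<\bar g\}$, we have $A_\star\le e^{-H}\le Y$ and $\bar g-s\le\bar g-g_\star$. The first two terms therefore total at most $C_1e^{C_1\beta^2}/n$, for an absolute constant $C_1$.

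Fix $\delta\le\min\{1/10,1/(C_1+1)\}$ and let $\beta\le\delta b$. By Jensen's and Markov's inequalities, the following hold together with probability at least $1/2$:

$$
Z(\beta),\,Z(\delta b)\ge n/2,\qquad Z(\beta)\le10ne^{\beta^2/2},\qquad Z(2\delta b)\le10ne^{2\delta^2b^2}.
$$

On this event, convexity of $\log Z$ gives

$$
\bar g\le\frac{\log Z(2\delta b)-\log Z(\delta b)}{\delta b}\le\frac b2 .
$$

Independently, $1\le m\le2$ and $0\le g_\star\le1$ with positive probability. When both events occur, $s-\bar g\ge b/2$ and $ce^{\beta b-\beta^2/2}/n\le A_\star\le1/2$. The subtracted term is thus at least $cb\,e^{C_1\beta^2}/n$. Since $b\to\infty$, we get $dL/d\beta<0$ on $(0,\delta b]$.

**Step 3 (the slope law applies).** Write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function. Let $b_n=\Phi^{-1}(1-1/n)=b+o(1)$, and let $\kappa_n\sim b$ be the Gaussian hazard rate at $b_n$. Edge units are given by $g\mapsto\kappa_n(g-b_n)$, so $\gamma=\beta/\kappa_n$.

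In the original units, the window of Assumption 3.1 has width $o(1)$. The Gaussian hazard is asymptotic to $b$ throughout it. The density $p$ of $m$ is bounded, and it is continuous and positive at $1$. The needle's density $b^{-1}\mathbb Ep((x-g_\star)/b)$ is log-concave and is uniformly asymptotic to $p(1)/b$ on the window. Its distribution function there tends to $\mathbb P(m<1)$. Its standard deviation in edge units is $O(\log n)$.

Assumption 3.1 therefore holds, with

$$
\theta_n\sim\frac{p(1)}{2\,\mathbb P(m<1)\log n}.
$$

By Step 2 and Theorem 3.3, every limit point is in the boundary regime, with $\varepsilon\sim y\sim\theta_n$.

**Step 4 (position in the window).** Let $g_0=b_n+t/\kappa_n=b+o(1)$ and $\chi=g_0-\beta$. For the weights $X_j=e^{\beta g_j}$, the truncation level is $z=e^{\beta g_0}$. Its defining equation reads

$$
ne^{\beta^2/2}\Phi(\chi)=(1-\varepsilon)e^{\beta g_0}.
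$$

We have $e^{\beta^2/2-\beta g_0}=\varphi(g_0)/\varphi(\chi)$, and Mills' ratio gives $n\varphi(g_0)\sim\varepsilon b$. Hence

$$
\frac{\varphi(\chi)}{\Phi(\chi)}\sim\varepsilon b\asymp(\log n)^{-1/2}.
$$

It follows that $\chi\sim\sqrt{\log\log n}$, which proves the formula for $\beta_n$. Also $Z/z\to1$ in probability, so the needle's log-odds equal $\beta(b(m-1)+O_{\mathbb P}(1))$. This proves the claim about its weight.

**Step 5 (coverage).** Take $N\ge n$ distractors. For fixed $x\in[-\infty,\infty)$, consider

$$
\frac1{Ne^{\beta^2/2}}\sum_{j\le N}e^{\beta g_j}\mathbf 1\{g_j>\beta+x\}.
$$

The terms with $g_j>g_0$ have total mean $1-\Phi(\chi)\to0$. The others have total mean $\Phi(\chi)-\Phi(x)$. Their variance is $O(vn/N)\to0$, because $z\sim ne^{\beta^2/2}$. The share of mass above $\beta+x$ therefore tends to $1-\Phi(x)$ in probability.

Choose finite $x_1,x_2$ with $\Phi(x_1)<\eta<\Phi(x_2)$. With probability tending to one, $K_\eta$ lies between the numbers of scores above $\beta+x_2$ and above $\beta+x_1$. These counts are binomial, with means

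$$
N\big(1-\Phi(g_0-\chi+x_i)\big)=\frac Nn\,\varepsilon\,e^{(1+o(1))b\chi}\to\infty .
$$

Each count is therefore asymptotic to its mean in probability. Finally, $b\chi\sim\sqrt{2\log n\,\log\log n}$ and $|\log\varepsilon|=O(\log\log n)$. This proves the formula for $K_\eta$. ∎
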